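# Selecting Sequences of Items: A Short Proof of the OMEGA Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschiatschek, Singla, and Krause (2017) model the utility of a sequence by a monotone submodular function on the edges of a directed acyclic graph. Their main theorem states that the algorithm OMEGA attains a $1-e^{-1/(2\Delta)}$ fraction of the optimum, where $\Delta$ is the smaller of the maximum indegree and the maximum outdegree. This note gives a self-contained proof consisting of one count and the classical greedy recurrence. The same argument handles every length constraint, even or odd. It also shows that self-cycles need not be counted in the degree.

## Introduction

The episodes of a series and the courses of a curriculum are worth more when taken in the right order. Tschiatschek, Singla, and Krause (2017) describe such preferences by a graph, and their algorithm OMEGA selects up to $k$ items by greedily picking edges.

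The constant in their Theorem 2 is easy to anticipate: an optimal sequence activates at most $k\Delta$ edges, and the algorithm has room for about $k/2$ edges. Made precise, however, this reasoning yields the exponent $\lfloor k/2\rfloor/(k\Delta)$, which is smaller than $1/(2\Delta)$ for every odd $k$. A proof of the full theorem must avoid this loss.

**Overview of the approach.** Picking an edge also activates the self-cycles at its endpoints, so these can be left out when counting the optimal edges. Let $b$ be the number of distinct heads of the edges that remain. There are at most $b\Delta$ such edges, and all of them fit within the length constraint for at least $b/2$ iterations. The number $b$ cancels, and the theorem follows.

The contributions of this note are:

- A short proof of the OMEGA guarantee, with no separate treatment of odd or small $k$.
- A stronger bound from the same proof, in which the degree ignores self-cycles.
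- An example showing that the constant cannot be improved for OMEGA.

## Problem Statement

**Sequences and utility.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph with $\mathcal E\neq\emptyset$. Its vertices are called items. The edge $(u,v)$ has *tail* $u$ and *head* $v$. It is a *self-cycle* if $u=v$, and *proper* otherwise. The proper edges are assumed to form an acyclic graph, and we fix a topological order of it. A sequence $\sigma$ of distinct items has utility

$$f(\sigma)=h\big(\{(\sigma_i,\sigma_j)\in\mathcal E \mid i\le j\}\big),$$

where $h:2^{\mathcal E}\to\mathbb R$ is non-negative, monotone and submodular. The edges in this formula are said to be *activated* by $\sigma$.

**Submodularity.** We use one standard consequence. If the edge sets $B_1,\dots,B_m$ each contain $A$ and together cover $B$, then

$$h(B)-h(A)\le\sum_{j=1}^m\big(h(B_j)-h(A)\big).\tag{1}$$

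To see this, start from $U=A$ and add the sets $B_j$ to $U$ in turn. Each addition gains $h(U\cup B_j)-h(U)\le h(B_j)-h(U\cap B_j)\le h(B_j)-h(A)$, and the final value is at least $h(B)$.

**Optimization problem.** Given an integer $k\ge1$, the goal is to approximate

$$\mathrm{OPT}=\max_{|\sigma|\le k}f(\sigma).\tag{P}$$

**From sequences to sets.** For $S\subseteq\mathcal V$, let $\mathcal E[S]$ be the set of edges with all endpoints in $S$, and put $F(S)=h(\mathcal E[S])$. The function $F$ is non-negative and monotone. Every ordering of $S$ activates a subset of $\mathcal E[S]$, and the topological ordering activates all of it. Thus the topological ordering has utility $F(S)$, and $\mathrm{OPT}=\max_{|S|\le k}F(S)$. For an edge $a=(u,v)$, write $S+a=S\cup\{u,v\}$.

**Degrees.** The original parameter is $\Delta=\min\{\Delta_{\rm in},\Delta_{\rm out}\}$, where the maximum indegree $\Delta_{\rm in}$ and maximum outdegree $\Delta_{\rm out}$ count self-cycles. Let $d_{\rm in}$ and $d_{\rm out}$ be the same maxima counting only proper edges, and put

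$$d=\max\{1,\min\{d_{\rm in},d_{\rm out}\}\}\le\Delta .$$

## Algorithm and Guarantees

### Greedily Picking Edges

OMEGA scores a set of edges by the utility of their endpoints in topological order, which is the value of $F$ on those endpoints. It can therefore be written as follows, with ties broken arbitrarily.

**Algorithm 1** OMEGA (Tschiatschek, Singla, and Krause 2017)

1. Set $E\leftarrow\emptyset$ and $S\leftarrow\emptyset$.
2. While some edge $a\in\mathcal E\setminus E$ satisfies $|S+a|\le k$, pick such an edge maximizing $F(S+a)$, and set $E\leftarrow E\cup\{a\}$ and $S\leftarrow S+a$.
3. Return $S$ in topological order.

**Theorem 1.** *On every instance of* (P)*, the sequence $\sigma$ returned by* OMEGA *satisfies*

$$f(\sigma)\ \ge\ \big(1-e^{-\frac1{2d}}\big)\,\mathrm{OPT}\ \ge\ \big(1-e^{-\frac1{2\Delta}}\big)\,\mathrm{OPT}.$$

The bound in terms of $\Delta$ is Theorem 2 of the original paper.

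### Proof of Theorem 1

Reversing all edges, and relabelling the arguments of $h$ accordingly, changes neither $F$ nor the sets of items the algorithm can select. So we may assume $d_{\rm in}\le d$.

Fix a set $O$ with $|O|\le k$ and $F(O)=\mathrm{OPT}$. Obtain $C$ from $\mathcal E[O]$ by deleting every self-cycle whose item lies on a proper edge of $\mathcal E[O]$. If $C$ is empty, then $\mathrm{OPT}=F(\emptyset)$ and there is nothing to prove. Otherwise, let $b\ge1$ be the number of distinct heads of edges in $C$.

**The count.** Within $C$, each head receives either its self-cycle alone or at most $d$ proper edges. Hence $|C|\le bd$. Moreover,

$$|S+a|\le k\qquad\text{whenever } |S|<b \text{ and } a\in C.\tag{2}$$

Indeed, if $C$ has no proper edge, then $|S+a|\le b\le k$. Otherwise, consider the topologically earliest tail of a proper edge in $C$. No proper edge of $C$ enters it, and it has no self-cycle in $C$. It is therefore an item of $O$ other than the $b$ heads, so $|S+a|\le b+1\le k$.

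**The recurrence.** Let $S_i$ be the set $S$ after $i$ iterations, or the final set if the algorithm stops sooner. Then $|S_i|\le 2i$.

Let $i<b/2$. Each $a\in C$ either has already been picked, so that $S_i+a=S_i$, or is a candidate in iteration $i+1$ by (2). Either way, $F(S_i+a)\le F(S_{i+1})$.

The sets $\mathcal E[S_i+a]$ for $a\in C$ each contain $\mathcal E[S_i]$. Together they cover $\mathcal E[O]$, because every deleted self-cycle sits at an endpoint of an edge in $C$. By (1),

$$\mathrm{OPT}-F(S_i)\ \le\ \sum_{a\in C}\big(F(S_i+a)-F(S_i)\big)\ \le\ bd\,\big(F(S_{i+1})-F(S_i)\big).\tag{3}$$

So each of the first $t=\lceil b/2\rceil$ steps multiplies the gap to $\mathrm{OPT}$ by at most $1-\frac1{bd}$. Since $F(S_0)\ge0$ and $f(\sigma)\ge F(S_t)$,

$$\mathrm{OPT}-f(\sigma)\ \le\ \Big(1-\frac1{bd}\Big)^{t}\,\mathrm{OPT}\ \le\ e^{-\frac{t}{bd}}\,\mathrm{OPT}\ \le\ e^{-\frac1{2d}}\,\mathrm{OPT}.\qquad\blacksquare$$

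**Remarks.** If all edges are self-cycles, then $d=1$ and $|S_i|\le i$. Inequality (3) then holds for all $i<b$ and gives the ratio $1-e^{-1}$, which is Theorem 3 of the original paper.

If every item has a self-cycle and some edge is proper, as in the original synthetic experiments, then $d=\Delta-1$. In this case Theorem 1 strictly improves the original ratio.

## Examples

Neither example is needed for the proof above.

**An odd length constraint.** Let $\mathcal G$ be a disjoint union of directed paths with a self-cycle at every item, so that $\Delta=2$ and $d=1$. Let $k=3$, and suppose that three consecutive items of one path are optimal. They activate five edges, and only the first iteration is sure to have room for each of them. Counting all five edges certifies a ratio of $1/5$, short of the required $1-e^{-1/4}\approx0.221$. The set $C$ has only two edges, so (3) certifies $1/2$ for the same iteration.

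**Tightness.** Fix $d\ge1$ and an even $k\ge d+3$. On the items $1,\dots,k$, let $H$ consist of the edges $(i,j)$ with $0<j-i\le d$. There are $m=dk-d(d+1)/2\ge3$ of them. Let $M$ consist of $k/2$ disjoint proper edges on $k$ further items. The graph with edge set $H\cup M$ is acyclic and has $\Delta=d$. Put $q=1-\frac1{m-1}$ and

$$h(E)=1-\Big(1-\frac{|E\cap H|}{m}\Big)\,q^{|E\cap M|}.$$

This is the probability that $E$ meets a random set consisting of one uniformly chosen edge of $H$ and, independently, each edge of $M$ with probability $1-q$. Hence $h$ is non-negative, monotone and submodular.

After $i<k/2$ edges of $M$ have been picked, another edge of $M$ gains $q^i/(m-1)$, whereas an edge of $H$ gains only $q^i/m$. OMEGA therefore spends all $k$ items on $M$ and obtains $1-q^{k/2}$. The sequence $(1,\dots,k)$ has the optimal utility $1$. As $k\to\infty$, the ratio tends to $1-e^{-1/(2d)}$.

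## Related Work

**The original theorem.** The model, the algorithm, the optimality of topological reordering and the guarantee in terms of $\Delta$ are due to Tschiatschek, Singla, and Krause (2017). Their proof is deferred to an extended version that I could not consult, so I cannot offer a line-by-line comparison or exclude an overlap with it. I know of no other proof of this guarantee for OMEGA.

**Greedy analysis.** Inequality (1) and the geometric decay of the gap are the classical argument of Nemhauser, Wolsey, and Fisher (1978). That an acyclic graph has a source is also standard. The steps I have not seen elsewhere are the deletion of self-cycles and the use of the number of heads to bound both the edges and the iterations.

**Other algorithms for sequences.** The closest analysis I could examine is that of Mitrovic et al. (2018), which treats a different edge-greedy algorithm on graphs that may have cycles. It uses the bounds of $k\Delta_{\rm in}$ optimal edges and $(k-1)/2$ iterations, and the rounding loss appears in its ratio $(1-e^{-(1-1/k)})/(2\Delta_{\rm in}+1)$. Mitrovic et al. (2019) improve that ratio to $1/(2\Delta_{\rm in}+1)$ and extend it to an adaptive setting. Qian, Feng, and Tang (2018) and Qian et al. (2021) study evolutionary algorithms for the acyclic problem. None of these results is used here.

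## Conclusion

Once the self-cycles that come for free are set aside, the optimum is covered by at most $bd$ choices of an edge, each of which fits for at least $b/2$ iterations. The classical greedy recurrence then gives the ratio $1-e^{-1/(2d)}$ for every length constraint. This implies the original guarantee, and for each $d$ it is the best ratio for OMEGA that holds for all $k$.

## References

Mitrovic, M.; Feldman, M.; Krause, A.; and Karbasi, A. 2018. Submodularity on hypergraphs: From sets to sequences. In *AISTATS*. arXiv:1802.09110.

Mitrovic, M.; Kazemi, E.; Feldman, M.; Krause, A.; and Karbasi, A. 2019. Adaptive sequence submodularity. In *NeurIPS*. arXiv:1902.05981.

Nemhauser, G.; Wolsey, L.; and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294.

Qian, C.; Feng, C.; and Tang, K. 2018. Sequence selection by Pareto optimization. In *IJCAI*, 1485–1491.

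Qian, C.; Liu, D.-X.; Feng, C.; and Tang, K. 2021. Multi-objective evolutionary algorithms are generally good: Maximizing monotone submodular functions over sequences. arXiv:2104.09884.

Tschiatschek, S.; Singla, A.; and Krause, A. 2017. Selecting sequences of items via submodular maximization. In *AAAI*. doi:10.1609/aaai.v31i1.10923.
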